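# Heterogeneity Against Adversaries: Polylogarithmic Bandit Regret on Every Oblivious Sequence for Almost Every Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-agent bandits in which a reward is the sum of an arm-specific part and a known agent-specific offset. Wang et al. [2023] showed that, for i.i.d. rewards, such heterogeneity makes some exploration free. We let an oblivious adversary choose bounded arm-specific rewards, and show that heterogeneity then changes the order of the expected regret.

One algorithm has regret $O(\log T(\log\log T)^3)$ on every fixed reward sequence, for almost every choice of offsets. Suppose the offsets of $M$ agents on $K$ arms are drawn once, independently of each other and of the sequence, with densities at most $\phi$. Then its average regret is $O(\phi MK\log^2T)$. This is optimal for uniform offsets when $M\le K$ and $T\ge(12\phi K)^8$. An adversary who first sees these offsets can force only $\tilde O(K\sqrt T+\phi MK)$, whereas identical agents suffer $\Omega(M\sqrt T)$. The upper bounds follow from a gap-dependent free-exploration bound that holds for every sequence, however often the leading arm changes.

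## 1 INTRODUCTION

Agents who share arms often value them differently. In the model of Wang et al. [2023], arm $k$ has mean reward $\mu(k)+\nu_i(k)$ for agent $i$, where $\mu$ is unknown and the offsets $\nu_i$ are known. An arm that is best for some agent is sampled at no cost, so only the other arms contribute to the $\log T$ term of the regret.

That argument needs fixed means. If $\mu$ changes arbitrarily over time, the standard guarantee is $O(\sqrt{KT})$ for one agent. No amount of cooperation brings identical agents below order $\sqrt T$ each. Known logarithmic bounds for nonstochastic bandits require, in one form or another, an arm that stays ahead. Offsets do not create such an arm, because running averages can oscillate forever.

We show that the $\sqrt T$ rate is nevertheless exceptional. Against a suitable algorithm, a fixed sequence can inflict it only on a set of offsets of measure zero.

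### 1.1 CONTRIBUTIONS

All results concern bounded rewards, oblivious adversaries, and expected regret against each agent's best fixed arm.

- **Polylogarithmic regret on every sequence** (Theorem 4.4(a,b)). Regret is $O(\log T(\log\log T)^3)$ for almost all offsets. It is $O(\phi MK\log^2T)$ on average over independent offsets with densities at most $\phi$. For $M=1$ this concerns the classical adversarial bandit: adding one random constant to each arm, once, replaces $\sqrt{KT}$ by $\phi K\log^2T$.
- **Protection from an informed adversary** (Theorem 4.4(c)). If the sequence is chosen after seeing such offsets, the coefficient of $\sqrt T$ in the total regret does not grow with $M$.
- **Free exploration without stationarity** (Theorem 4.2). Regret is bounded in terms of absolute average gaps over dyadic blocks of time. Arms that are best in hindsight for some agent are absent from the main term.
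- **Lower bounds** (Theorem 4.1). For uniform offsets, the averaged bounds are tight in the regimes listed in Table 1 (Appendix B).

Appendix A discusses earlier work, and Appendix C contains the proofs.

## 2 MODEL

There are $M$ agents and $K\ge2$ arms. Agent $i$ has a nonempty arm set $\mathcal K_i$ and offsets $\nu_i(k)\in[0,1]$. Every arm belongs to some $\mathcal K_i$.

An *environment* is a sequence of independent arrays $X_1,X_2,\dots$, independent of the agents' randomization, with $X_{t,i}(k)\in[0,1]$ and $\mathbb E X_{t,i}(k)=\mu_t(k)$. The vectors $\mu_t$ are arbitrary. The case $X_{t,i}=\mu_t$ is an oblivious adversary, which we call a *table*. Constant $\mu_t$ gives the stochastic model.

In round $t$, agent $i$ pulls $J_{t,i}\in\mathcal K_i$ and receives $X_{t,i}(J_{t,i})+\nu_i(J_{t,i})$. Agents know the offsets and share their observations after each round.

Put $\omega_{t,i}(k)=\mu_t(k)+\nu_i(k)$. For a horizon $T\ge2$, let $k_i^*$ maximize $\sum_{t\le T}\omega_{t,i}(k)$ over $\mathcal K_i$, with ties going to the smallest index. The regret is
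$$R_T=\mathbb E\sum_{i=1}^M\sum_{t=1}^T\big(\omega_{t,i}(k_i^*)-\omega_{t,i}(J_{t,i})\big).$$
The offsets are held fixed in this expectation, and $\mathbb E_\nu$ denotes a further average over them. The *free arms* are $\mathcal K^{\mathtt{fr}}=\{k_1^*,\dots,k_M^*\}$.

Epoch $\ell\ge0$ consists of rounds $2^\ell,\dots,2^{\ell+1}-1$, and $L=\lfloor\log_2T\rfloor$. The epoch gaps are
$$D_{\ell,i}(k)=\Big|\sum_{t\in\text{epoch }\ell}\big(\omega_{t,i}(k_i^*)-\omega_{t,i}(k)\big)\Big|,$$
$$\Delta_{\ell,i}(k)=\max\{2^{-\ell}D_{\ell,i}(k),\,2^{-\ell/2}\},\qquad \bar\Delta_\ell(k)=\min_{i:\,k\in\mathcal K_i}\Delta_{\ell,i}(k).$$
Because of the absolute value, $k_i^*$ need not lead in any particular epoch.

Throughout, $c$ and $C$ are positive universal constants that may change from line to line. Sums over the arms of agent $i$ range over $\mathcal K_i$.

## 3 THE CREDITEXP ALGORITHM

Fix $\kappa=16$, $\theta=\kappa^{-2}$, $\beta=2^8$ and $\Gamma=2^{14}$. For scores $y=(y_i(k))$, a temperature $\tau>0$ and subsidies $u\in[0,\infty)^K$, define
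$$F_\tau(y,u)=\sum_i\tau\log\sum_k\exp\frac{y_i(k)+u(k)}{\tau}+\sum_k\frac{\tau^2}{u(k)+\kappa\tau}.$$
This function is strictly convex and coercive in $u$.

**Algorithm 1 (CreditExp).** Set $x=0$. For $\ell=0,1,\dots$, let $n=2^\ell$ and $\tau_s=\Gamma(2\sqrt n-\sqrt s)$, and do the following.

1. Set $y_0=x$ and $v_0=0$.
2. For $s=1,\dots,n$, play round $t=n+s-1$:
   - Let $u_s$ minimize $F_{\tau_s}(y_{s-1},\cdot)$.
   - Agents independently draw arms from $p_{s,i}(k)\propto\exp\big((y_{s-1,i}(k)+u_s(k))/\tau_s\big)$.
   - Put $Q_s(k)=\sum_ip_{s,i}(k)$ and $q_s(k)=1-\prod_i(1-p_{s,i}(k))$.
   - If nobody pulls $k$, set $\hat\mu_s(k)=1$. Otherwise set $\hat\mu_s(k)=1-(1-X_{t,j}(k))/q_s(k)$, where $j$ is the lowest-indexed agent pulling $k$.
   - Update
$$v_s(k)=v_{s-1}(k)+\frac{\mathbb 1\{Q_s(k)<\theta\}}{Q_s(k)},\qquad y_{s,i}(k)=x_i(k)+\sum_{r\le s}\big(\hat\mu_r(k)+\nu_i(k)\big)+\beta\sqrt{v_s(k)}.$$
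3. Replace $x_i(k)$ by $\frac15\big(2x_i(k)+\sum_{s\le n}(\hat\mu_s(k)+\nu_i(k))\big)$.

The algorithm needs neither $T$ nor a distribution for the offsets. Its four components have separate roles.

- The *subsidy* vanishes on arms that the population already samples, so exploration is shared.
- The *falling temperature* pays for the fluctuations within an epoch. The epoch's cost is then bounded in terms of its initial scores.
- The *discounting* in step 3 sets aside part of each observed lead as credit for later epochs.
- The *bonus* $\beta\sqrt v$ produces credit when estimation noise is large enough to hide a true gap.

## 4 THEORETICAL RESULTS

**Theorem 4.1 (Regret lower bounds).** *Let every agent have all $K$ arms. Fix any cooperative policy, which may know $T$.*

*(a) Let the offsets be independent and uniform on $[0,1/\phi]$, with $\phi\ge1$ and $T\ge(12\phi K)^8$. Some table, not depending on the offsets, has $\mathbb E_\nu R_T\ge c\phi MK\log T$. If $M\le K$, some such table has $\mathbb E_\nu R_T\ge c\phi MK\log^2T$.*

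*(b) For any fixed offsets in $[0,1/4]$, some table has $R_T\ge c\min\{M,K\}\sqrt T$. If moreover $\nu_1=\dots=\nu_M$, some table has $R_T\ge cM\sqrt T$.*

**Theorem 4.2 (Regret upper bound).** *For every environment, all offsets and every $T\ge2$, CreditExp satisfies*
$$R_T\le C\sum_{\ell<L}\Bigg[\sum_{k\notin\mathcal K^{\mathtt{fr}}}\frac1{\bar\Delta_\ell(k)}+2^{\ell/2}\sum_i\log\Big(1+\sum_{k\ne k_i^*}\frac{2^{-\ell}}{\Delta_{\ell,i}(k)^2}\Big)\Bigg].\tag{1}$$
*It also satisfies $R_T\le C(\sqrt{KMT}+M\sqrt T\log K)$.*

Since $\log(1+z)\le z$ and $\Delta_{\ell,i}(k)\ge2^{-\ell/2}$, inequality (1) implies
$$R_T\le C\sum_{\ell<L}\sum_i\sum_{k\ne k_i^*}\frac1{\Delta_{\ell,i}(k)}.\tag{2}$$
For $d>0$ we have $\sum_\ell2^{-\ell/2}/\max\{d,2^{-\ell/2}\}^2\le C/d$, so (1) also gives the following.

**Corollary 4.3 (Free exploration).** *Suppose $\Delta_{\ell,i}(k)\ge d_i(k)>0$ for all $\ell<L$, all $i$ and all $k\ne k_i^*$. Then*
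$$R_T\le C\sum_{k\notin\mathcal K^{\mathtt{fr}}}\frac{\log T}{\min_id_i(k)}+C\sum_i\sum_{k\ne k_i^*}\frac1{d_i(k)}.$$

For fixed means and bounded noise, this has the order found by Wang et al. [2023], including bounded regret when every arm is free. The next theorem needs no condition on the gaps.

**Theorem 4.4 (Regret under generic heterogeneity).** *CreditExp has the following guarantees. In (b) and (c), the offsets $\nu_i(k)$ are independent with densities at most $\phi$.*

*(a) For every environment and Lebesgue-almost every $\nu$,*
$$\limsup_{T\to\infty}\frac{R_T}{\log T\,(\log\log T)^3}<\infty.$$

*(b) For every environment not depending on $\nu$,*
$$\mathbb E_\nu\max\{R_T,0\}\le C\phi MK\log^2T.$$

*(c) With the supremum taken over all environments,*
$$\mathbb E_\nu\sup R_T\le C\big(\phi MK\log T+K\sqrt T\log K\log(KT)\big).$$

## 5 CONCLUSION

Generic offsets give polylogarithmic regret on any fixed reward sequence, and free exploration survives the loss of stationarity. We have not treated adaptive adversaries, unbounded noise or high-probability regret, and our constants are large. For uniform offsets hidden from the adversary and $K<M<\sqrt T\log K$, our bounds can differ by a factor of order $\log T$.

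## A RELATED WORKS

The additive model and its free arms are due to Wang et al. [2023], who extend the local arm sets of Yang et al. [2022]. Their analysis covers Gaussian noise and has a much smaller leading constant than Corollary 4.3. Exploration supplied by diverse users or by side observations is studied by Schmit and Riquelme [2018] and Degenne et al. [2018]. Baek and Farias [2021] and Blanchard and Goyal [2025] divide its cost among groups. All of these works assume fixed means. Cooperative nonstochastic bandits with common losses [Cesa-Bianchi et al., 2016, Bar-On and Mansour, 2019] have per-agent rates of order $\sqrt T$.

The closest single-agent results belong to the best-of-both-worlds literature begun by Bubeck and Slivkins [2012]. Polylogarithmic regret is known when one arm has a fixed advantage in each round [Wei and Luo, 2018], and when its cumulative lead grows linearly [Seldin and Slivkins, 2014, Pogodin and Lattimore, 2019]. It is also known under a self-bounding constraint with a fixed gap vector and small slack [Zimmert and Seldin, 2021]. These hypotheses can fail on an open set of offsets. For example, let $\mu_t$ alternate between $(1,0)$ and $(0,1)$ from epoch to epoch. For all offsets in $[0,1/4]$, each arm then holds a linear lead infinitely often. Theorem 4.4 needs no such hypothesis.

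With full information, the analogue of Theorem 4.4(b) should be regarded as known. Averaging best responses over offsets gives a Lipschitz proper loss, for which following the leader has logarithmic regret [Luo et al., 2024]. Compare also the stability argument of Kalai and Vempala [2005]. That reasoning needs the estimate of $\mu$ to be independent of the offsets. Under bandit feedback the offsets determine the sampling, and estimation errors can be as large as the gaps. Lemma C.5 handles this difficulty.

A single perturbation of a worst-case input is the viewpoint of smoothed analysis [Spielman and Teng, 2004]. Smoothed online learning [Rakhlin et al., 2011] instead uses fresh noise in each round. The $\log^2T$ rate for smooth priors in stochastic bandits is due to Lai [1987], and Theorem 4.1(a) adapts his mechanism to cooperating agents.

CreditExp draws on several earlier ideas:

- confidence bonuses for importance-weighted estimates [Auer et al., 2002];
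- Tsallis and hybrid regularization [Zimmert et al., 2019, Zimmert and Seldin, 2021];
- negative regret from rising learning rates [Agarwal et al., 2017] and from detected changes [Auer and Chiang, 2016];
- unequal regret budgets across arms [Lattimore, 2015];
- discounted scores [Kapralov and Panigrahy, 2011].

## B ADDITIONAL DISCUSSION ON MODEL

### B.1 WHAT THE ADVERSARY KNOWS

Table 1 combines Theorems 4.1 and 4.4. The notation $\tilde\Theta$ hides logarithms of $K$ and $T$.

Table 1: Optimal total regret with full arm sets, offsets uniform on $[0,1/\phi]$, $\phi\ge4$ and $T\ge(12\phi K)^8$.

| Offsets | Seen by adversary | Population | Regret |
|---|---|---|---|
| Identical across agents | Yes | Any $M$ | $\Omega(M\sqrt T)$ |
| Independent | Yes | $M\ge K$ | $\tilde\Theta(K\sqrt T+\phi MK)$ |
| Independent | No | $M\le K$ | $\Theta(\phi MK\log^2T)$ |
| Independent | Either | $M\ge\sqrt T\log K$ | $\Theta(\phi MK\log T)$ |

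### B.2 AGENTS WHO ACT ALONE

An agent can run CreditExp by itself, with zero offsets, on its halved rewards. This changes each $\Delta_{\ell,i}(k)$ by a factor of at most two, so (2) holds for that agent. The proofs of Theorem 4.4(a,b) use only (2). Hence both statements hold for each agent separately, with $M=1$, without communication or knowledge of the offsets. Cooperation adds free exploration and, in large populations, removes a factor $\log T$.

## C PROOFS

### C.1 PRELIMINARY LEMMAS

**Lemma C.1** (Bretagnolle–Huber; Lattimore and Szepesvári [2020, Theorem 14.2]). *For probability measures $\mathbb P,\mathbb P'$ and an event $\mathcal E$,*
$$\mathbb P(\mathcal E)+\mathbb P'(\mathcal E^c)\ge\tfrac12\exp(-\mathrm{KL}(\mathbb P,\mathbb P')).$$

We write $\mathbb E_s$ for expectation given the history before step $s$. The next lemma is a form of the inequality of Lenglart [1977].

**Lemma C.2.** *Let $S=\sum_{s\le n}\xi_s$ be a sum of martingale differences. Suppose $V_0=0$, each $V_s$ is known before step $s$, and $\mathbb E_s\xi_s^2\le V_s-V_{s-1}$. Then for $z,w>0$,*
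$$\mathbb P(|S|\ge z,\ V_n\le w)\le\frac{\mathbb E\min\{V_n,w\}}{z^2},\qquad \mathbb E|S|\le3\,\mathbb E\sqrt{V_n}.$$

*Proof.* The martingale sum $\sum_s\xi_s\mathbb 1\{V_s\le w\}$ equals $S$ when $V_n\le w$, and its second moment is at most $\mathbb E\min\{V_n,w\}$. Chebyshev's inequality gives the first claim. Hence $\mathbb P(|S|\ge z)\le\mathbb P(V_n>z^2)+\mathbb E\min\{V_n/z^2,1\}$. Integrating over $z$ gives the second. □

Let $\mathcal P$ be the set of profiles $p=(p_i)$, where $p_i$ is a distribution on $\mathcal K_i$. Write $Q_p(k)=\sum_ip_i(k)$ and $\langle p,y\rangle=\sum_{i,k}p_i(k)y_i(k)$, and let $\mathrm{Ent}$ denote Shannon entropy. Define
$$h(Q)=\inf_{z\ge0}\Big\{zQ+\frac1{z+\kappa}\Big\}=\begin{cases}2\sqrt Q-\kappa Q,&Q\le\theta,\\ \sqrt\theta,&Q\ge\theta,\end{cases}\qquad H(p)=\sum_i\mathrm{Ent}(p_i)+\sum_kh(Q_p(k)).$$
Note that $\sqrt{\min\{Q,\theta\}}\le h(Q)\le\min\{2\sqrt Q,\sqrt\theta\}$.

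**Lemma C.3.** *We have*
$$\Phi_\tau(y):=\min_{u\ge0}F_\tau(y,u)=\max_{p\in\mathcal P}\{\langle p,y\rangle+\tau H(p)\}.$$
*If $u$ is the minimizer, then $p_i(k)\propto\exp((y_i(k)+u(k))/\tau)$ attains the maximum, and $u(k)=\tau(Q_p(k)^{-1/2}-\kappa)_+$.*

*Proof.* For any $p$ and $u$, the Gibbs inequality and the definition of $h$ give
$$F_\tau(y,u)\ge\langle p,y\rangle+\tau\sum_i\mathrm{Ent}(p_i)+\sum_k\Big(u(k)Q_p(k)+\frac{\tau^2}{u(k)+\kappa\tau}\Big)\ge\langle p,y\rangle+\tau H(p).$$
For the stated pair, the first inequality is an equality. Optimality of $u$ gives $Q_p(k)\ge\tau^2/(u(k)+\kappa\tau)^2$, with equality when $u(k)>0$. This is the claimed formula for $u$, and it makes the second inequality an equality. □

### C.2 PROOF OF THEOREM 4.1 (REGRET LOWER BOUNDS)

We draw a random table with independent Bernoulli entries, identically distributed over time and common to all agents. It suffices to bound the average regret over this draw. That average is at least the *pseudo-regret*, which is computed from the Bernoulli means.

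**Part (a).** Let $\rho=1/(4\phi K)$. Give arm $k$ the mean $\frac12+m(k)$, where the $m(k)$ are independent and uniform on $[0,\rho]$. Best arms are almost surely unique.

If $k$ is best for nobody, let $r_k$ be the pseudo-regret incurred on pulls of $k$. Otherwise, let $r_k$ be the pseudo-regret of the agents for whom $k$ is best. The total pseudo-regret is at least $\frac12\sum_kr_k$.

Fix $k$ and $(m(j))_{j\ne k}$. Arm $k$ is best for agent $i$ when $m(k)$ exceeds
$$\vartheta_i=\max_{j\ne k}\{m(j)+\nu_i(j)\}-\nu_i(k).$$
The $\vartheta_i$ are independent. The maximum above lies in $[\rho,1/\phi]$ with probability at least $1-K\phi\rho=3/4$. With $I=[\rho/3,2\rho/3]$, it follows that $\mathbb P(\vartheta_i\in I)\ge\phi\rho/4$.

The event $\vartheta_i\le\rho$ requires $\nu_i(k)\ge\max_{j\ne k}\nu_i(j)-\rho$, which has probability at most $1/K+\phi\rho=5/(4K)$. So for $M\le K$, the minimum $\vartheta=\min_i\vartheta_i$ satisfies
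$$\mathbb P(\vartheta\in I)\ge M\frac{\phi\rho}4\Big(1-\frac5{4K}\Big)^{K-1}\ge cM\phi\rho.\tag{3}$$

Fix offsets with $\vartheta\in I$ and take $\varepsilon\in[T^{-1/4},T^{-1/8}]$, so that $\varepsilon\le\rho/3$. Compare the two instances $m(k)=\vartheta\pm\varepsilon$. Let $N$ count the rounds in which somebody pulls $k$. Then
$$r_k^-\ge\varepsilon\,\mathbb E_-N,\qquad r_k^+\ge\varepsilon\,\mathbb E_+(T-N).$$
The means lie in $[1/2,5/8]$, and Bernoulli laws satisfy $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$. By the chain rule, $\mathrm{KL}(\mathbb P_-,\mathbb P_+)\le18\varepsilon^2\mathbb E_-N$. Lemma C.1, applied to $\{N\ge T/2\}$, gives
$$r_k^-+r_k^+\ge\max\Big\{\varepsilon\,\mathbb E_-N,\ \frac{\varepsilon T}4\exp(-18\varepsilon^2\mathbb E_-N)\Big\}\ge\frac{\log T}{72\varepsilon}.$$
For the last step, if $\mathbb E_-N<\log T/(72\varepsilon^2)$, then the second entry is at least $T^{1/4}/(4\varepsilon)$.

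Integrating over $\varepsilon$ against the density $1/\rho$ gives $c\rho^{-1}\log^2T$. Multiplying by (3) and summing over $k$ proves the bound for $M\le K$.

For general $M$, define $r_k$ for a single agent $i$ and use $\vartheta_i$ in place of $\vartheta$. The divergence of the whole system's history up to round $t$ is at most $18\varepsilon^2t$. Applying Lemma C.1 to $\{J_{t,i}=k\}$ for each $t\le\varepsilon^{-2}$ gives $r_k^-+r_k^+\ge c/\varepsilon$. The same integration yields $c\phi K\log T$ for each agent.

**Part (b).** Let $d=\min\{M,\lfloor K/2\rfloor\}$. Take a maximum-weight perfect matching, with weights $\nu_i(k)$, between the first $2d$ arms and two copies of each of the first $d$ agents. Linear programming duality gives prices $\pi(k)$ such that each copy's arm maximizes $\nu_i(k)-\pi(k)$ among these arms. Every such arm is a maximizer for some agent, so prices differ by at most $1/4$.

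Normalize $\min_k\pi(k)=0$. Give these arms the means $\frac12-\pi(k)\in[\frac14,\frac12]$, and give the other arms mean $0$. Each of the first $d$ agents now has two optimal arms.

Such an agent's average regret is at least $\frac12\mathbb E|W|$, where $W$ is the difference between the cumulative rewards of its two optimal arms. This is a sum of $T$ i.i.d. bounded centered variables of variance at least $3/8$. Hence
$$\mathbb E|W|\ge(\mathbb EW^2)^{3/2}/(\mathbb EW^4)^{1/2}\ge c\sqrt T.$$
The other agents have nonnegative average regret. If all agents have the same offsets, all of them have two optimal arms. □

### C.3 PROOF OF THEOREM 4.2 (REGRET UPPER BOUND)

Let $p^*$ be the profile that plays $(k_i^*)$. Put $\lambda_\ell=2\Gamma\,2^{\ell/2}$, the value of $\tau_0$ in epoch $\ell$, and
$$H^+(p)=\sum_i\mathrm{Ent}(p_i)+\sum_{k\notin\mathcal K^{\mathtt{fr}}}h(Q_p(k)).$$
Since $H(p^*)=\sqrt\theta\,|\mathcal K^{\mathtt{fr}}|$, we have $H(p)-H(p^*)\le H^+(p)$.

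At the end of epoch $\ell$, write $v^\ell=v_n$ and $g_i^\ell(k)=\max_jy_{n,i}(j)-y_{n,i}(k)$. Define nonnegative *credits* by $a^0=0$ and
$$5a_i^{\ell+1}(k)=a_i^\ell(k)+g_i^\ell(k)+\beta\sqrt{v^\ell(k)}.\tag{4}$$
Let $x^\ell$ be the initial score of epoch $\ell$. Up to a term independent of $k$, the last two terms of (4) sum to $-x_i^\ell(k)-\sum_s(\hat\mu_s(k)+\nu_i(k))$. Step 3 of the algorithm and induction therefore show that
$$a_i^\ell(k)+x_i^\ell(k)\ \text{ does not depend on }k.\tag{5}$$

The argument rests on two lemmas, which are proved at the end of this subsection. The first says that an epoch pays for the credit it hands on.

**Lemma C.4.** *For $\ell\le L$, the contribution of epoch $\ell$ to $R_T$ is at most*
$$\mathbb E\max_{p\in\mathcal P}\big\{\lambda_\ell H^+(p)+\langle p^*-p,a^\ell\rangle\big\}-\mathbb 1\{\ell<L\}\,\mathbb E\sum_i\Big(\tfrac12g_i^\ell(k_i^*)+190\sqrt{v^\ell(k_i^*)}\Big).$$

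Write $190=\beta/2+62$. By (4) and $a^0=0$,
$$\sum_{\ell<L}\sum_i\tfrac12\Big(g_i^\ell(k_i^*)+\beta\sqrt{v^\ell(k_i^*)}\Big)=\sum_{\ell<L}\tfrac12\langle p^*,5a^{\ell+1}-a^\ell\rangle\ge2\sum_{\ell\le L}\langle p^*,a^\ell\rangle.$$
When we sum Lemma C.4, this turns each $\langle p^*-p,a^\ell\rangle$ into $-\langle p^*+p,a^\ell\rangle$. Define
$$A_i^\ell(k)=a_i^\ell(k)+a_i^\ell(k_i^*),\qquad \mathrm{Cost}_\ell(A)=\max_{p\in\mathcal P}\Big\{\lambda_\ell H^+(p)-\sum_i\sum_{k\ne k_i^*}p_i(k)A_i(k)\Big\}.$$
Credits are nonnegative, so $\langle p^*+p,a^\ell\rangle\ge\sum_i\sum_{k\ne k_i^*}p_i(k)A_i^\ell(k)$. Thus
$$R_T\le\mathrm{Cost}_0(0)+\sum_{\ell<L}\mathbb E\Big[\mathrm{Cost}_{\ell+1}(A^{\ell+1})-62\sum_i\sqrt{v^\ell(k_i^*)}\Big].\tag{6}$$
Since $H^+\le M\log K+2\sqrt{KM}$, this already proves the worst-case bound in the theorem.

For (1), we need a finer bound on the cost. Given $A\ge0$, assign half of $A$ to the entropies and half to the $h$ terms, and maximize each part separately. This gives
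$$\mathrm{Cost}_\ell(A)\le\lambda_\ell\sum_i\log\Big(1+\sum_{k\ne k_i^*}e^{-A_i(k)/(2\lambda_\ell)}\Big)+\sum_{k\notin\mathcal K^{\mathtt{fr}}}\min\Big\{\lambda_\ell,\frac{2\lambda_\ell^2}{\min_iA_i(k)}\Big\}.\tag{7}$$

Now fix $\ell<L$, let $n=2^\ell$, and drop $\ell$ from $D$ and $v$. Let $\xi_s(k)=\hat\mu_s(k)-\mu_t(k)$ be the estimation error and $S(k)=\sum_{s\le n}\xi_s(k)$. Define
$$d_i=\min_{k\ne k_i^*}D_i(k),\qquad G_i=\big(|S(k_i^*)|-d_i/2\big)_+,\qquad Y_k(D)=\tfrac15\max\big\{D/2-|S(k)|,\sqrt{v(k)}\big\}.$$
For an agent with one arm, $d_i=\infty$ and $G_i=0$. The second lemma says that a true gap of either sign produces credit.

**Lemma C.5.** *The following hold.*

*(i) For $k\ne k_i^*$, we have $A_i^{\ell+1}(k)\ge Y_k(D_i(k))-G_i/5$.*

*(ii) For $D,r>0$, we have $\mathbb P(Y_k(D)\le r)\le C(r^2+n)/D^2$.*

*(iii) $\mathbb EG_i\le5\,\mathbb E\sqrt{v(k_i^*)}+C\sqrt n\min\{1,n/d_i^2\}$.*

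Let $Y$ be the array with entries $Y_k(D_i(k))$. By (i), the $\ell$-th summand of (6) is at most
$$\underbrace{\mathbb E\,\mathrm{Cost}_{\ell+1}(Y)}_{(I)}+\underbrace{\sum_i\mathbb E\Big[G_i/5-62\sqrt{v(k_i^*)}\Big]}_{(II)}.$$

**Bounding term (I).** Let $\lambda=\lambda_{\ell+1}$, a constant multiple of $\sqrt n$. By (ii),
$$\mathbb Ee^{-Y_k(D)/(2\lambda)}=\int_0^\infty\mathbb P(Y_k(D)\le2\lambda z)\,e^{-z}dz\le C\min\{1,n/D^2\},$$
$$\mathbb E\min\Big\{\lambda,\frac{2\lambda^2}{Y_k(D)}\Big\}=\int_{2\lambda}^\infty\frac{2\lambda^2}{r^2}\,\mathbb P(Y_k(D)\le r)\,dr\le C\min\{\sqrt n,n/D\}.$$
In the second integral we used (ii) for $r\le D$ and the trivial bound for $r>D$.

The function $Y_k$ is nondecreasing, so $\min_iY_k(D_i(k))=Y_k(\min_iD_i(k))$. By (7) and Jensen's inequality, $(I)$ is at most $C$ times the $\ell$-th summand of (1).

**Bounding term (II).** By (iii), $(II)\le C\sqrt n\sum_i\min\{1,n/d_i^2\}$. Since $z\le2\log(1+z)$ on $[0,1]$, this is also at most $C$ times the $\ell$-th summand of (1).

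Finally, (7) and $\Delta_{0,i}(k)\le2$ show that $\mathrm{Cost}_0(0)$ is at most $C$ times the summand with $\ell=0$. Substituting these bounds into (6) proves (1). It remains to prove the two lemmas.

*Proof of Lemma C.4.* Fix the epoch. We have $q_s\ge1-e^{-Q_s}\ge\frac12\min\{Q_s,1\}$ and, for each arm,
$$\mathbb E_s\xi_s=0,\qquad-1/q_s\le\xi_s\le1,\qquad\mathbb E_s\xi_s^2\le1/q_s.\tag{8}$$
The bonus increment $b_s=\beta(\sqrt{v_s}-\sqrt{v_{s-1}})$ is known before the pulls, and $0\le b_s\le\beta\,\mathbb 1\{Q_s<\theta\}/\sqrt{Q_s}$. The temperature decrement $\delta_s=\tau_{s-1}-\tau_s$ is decreasing in $s$ and is at least $\Gamma/(2\sqrt s)$. Also $\tau_s\ge\Gamma\sqrt n$.

*Step 1: one round.* We claim that
$$\mathbb E_s\Phi_{\tau_s}(y_s)-\Phi_{\tau_s}(y_{s-1})\le\langle p_s,\omega_t\rangle+\sum_kQ_s(k)b_s(k)+\delta_s\sum_i\mathrm{Ent}(p_{s,i})+9\!\!\sum_{k:Q_s(k)<\theta}\!\!\sqrt{\frac{Q_s(k)}n}.\tag{9}$$
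Drop the subscript $s$ and put $\zeta=\xi+b$. Each score increases by $\omega_{t,i}(k)+\zeta(k)$. Call $k$ *scarce* if $Q(k)\le\theta/4$. We bound $\Phi_\tau(y_s)$ by $F_\tau(y_s,u')$, where $u'=u-\zeta$ on scarce arms and $u'=u$ elsewhere.

For a scarce arm, Lemma C.3 gives $w:=u+\kappa\tau=\tau/\sqrt Q$ and $u\ge w/2$. Also $\zeta\le2\beta/\sqrt Q\le w/2$. Hence $u'\ge0$, and
$$\frac{\tau^2}{w-\zeta}-\frac{\tau^2}w=Q\zeta+\frac{Q\zeta^2}{w-\zeta}\le Q\zeta+\frac{2Q^{3/2}\zeta^2}\tau.$$
By (8), $\mathbb E_s\zeta^2\le(2+\beta^2)/Q$. So the last term has mean at most $9\sqrt{Q/n}$.

In the first sum of $F_\tau$, the quantity $y_i(k)+u(k)$ increases by
$$z_i(k)=\omega_{t,i}(k)+\zeta(k)\,\mathbb 1\{k\text{ is not scarce}\}.$$
These numbers lie in $[1-2^{11},\,2+2^{13}]$, an interval whose length $B$ satisfies $2B^2\le\Gamma^2$. Since $e^z\le1+z+z^2$ for $|z|\le1$, agent $i$'s term increases by
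$$\tau\log\sum_kp_i(k)e^{z_i(k)/\tau}\le\sum_kp_i(k)z_i(k)+\mathrm{Var}_{p_i}(z_i)/\tau.$$
The variance is at most $B^2(1-\max_kp_i(k))\le B^2\,\mathrm{Ent}(p_i)$, and $B^2/\tau\le\Gamma/(2\sqrt n)\le\delta_s$. Adding the contributions proves (9).

*Step 2: telescoping.* Let $\Psi_s=\Phi_{\tau_s}(y_s)-\langle p^*,y_s\rangle-\tau_sH(p^*)$. By Lemma C.3, $\Psi_s\ge0$ and
$$\Phi_{\tau_s}(y_{s-1})\le\Phi_{\tau_{s-1}}(y_{s-1})-\delta_sH(p_s).$$
When this is added to (9), the entropies cancel.

Suppose $m\le n$ rounds of the epoch are played by time $T$, and let $N(k)=|\{i:k_i^*=k\}|$. The epoch's regret is then at most $\mathbb E[\Psi_0-\Psi_m+\sum_kU(k)]$. Here, suppressing $k$,
$$U=\sum_{s\le m}\Big[(Q_s-N)b_s+9\cdot\mathbb 1\{Q_s<\theta\}\sqrt{Q_s/n}-\delta_s\big(h(Q_s)-\sqrt\theta\,\mathbb 1\{N\ge1\}\big)\Big].$$
We bound $U$ on every sample path. Let $s_1<\dots<s_\Lambda\le m$ be the rounds with $Q_s<\theta$, and put $\sigma_j=\sqrt{Q_{s_j}}$.

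*Step 3: arms that are not free.* Suppose $N=0$. By Jensen's inequality,
$$Q_{s_j}b_{s_j}\le\frac\beta{\sqrt{v_{s_j}}}=\beta\Big(\sum_{r\le j}\sigma_r^{-2}\Big)^{-1/2}\le\beta j^{-3/2}\sum_{r\le j}\sigma_r.$$
Since $\sum_{j\ge r}j^{-3/2}\le3/\sqrt r$, the positive terms of $U$ total at most $(3\beta+9)\sum_j\sigma_j/\sqrt j$. On the other hand, $s_j\ge j$ gives
$$\sum_{s\le m}\frac{h(Q_s)}{\sqrt s}\ge\sum_{s\le m}\sqrt{\frac\theta s}-\sum_{j\le\Lambda}\frac{\sqrt\theta-\sigma_j}{\sqrt{s_j}}\ge\sum_{j\le\Lambda}\frac{\sigma_j}{\sqrt j}.$$
As $\Gamma/2\ge3\beta+9$, we conclude that $U\le0$.

*Step 4: free arms.* Suppose $N\ge1$. Only the rounds $s_j$ contribute to $U$, and $\Lambda\le\theta v_m$. Therefore
$$\sum_sQ_sb_s\le\theta\beta\sqrt{v_m}=\sqrt{v_m},\qquad9\Lambda\sqrt{\theta/n}\le9\sqrt{\theta\Lambda}\le\sqrt{v_m},\qquad\sqrt\theta\sum_j\delta_{s_j}\le\Gamma\sqrt{\theta\Lambda}\le64\sqrt{v_m}.$$
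Hence $U\le(66-256N)\sqrt{v_m}\le-190N\sqrt{v_m}$.

*Step 5: the endpoints.* By Lemma C.3 and (5),
$$\Psi_0\le\max_p\{\lambda_\ell H^+(p)+\langle p^*-p,a^\ell\rangle\}.$$
For $\ell=L$, the lemma now follows from $\Psi_m\ge0$.

For $\ell<L$ we have $m=n$. Let $p$ be the average of $p^*$ and a profile in which each agent plays a maximizer of $y_{n,i}$. Every free arm has $Q_p\ge1/2\ge\theta$, so $H(p)\ge H(p^*)$. Lemma C.3 then gives $\Psi_n\ge\frac12\sum_ig_i^\ell(k_i^*)$, which completes the proof. □

*Proof of Lemma C.5.* (i) By (5) and the definition of $y_n$, there is a number $c_i$, independent of $k$, such that
$$\sum_{t\in\text{epoch }\ell}\omega_{t,i}(k)-c_i=a_i^\ell(k)-g_i^\ell(k)-\beta\sqrt{v(k)}-S(k).$$
By (4), the right side has absolute value at most $5a_i^{\ell+1}(k)+|S(k)|$. Applying this to $k$ and to $k_i^*$ gives
$$D_i(k)\le5A_i^{\ell+1}(k)+|S(k)|+|S(k_i^*)|.$$
Now use $|S(k_i^*)|\le G_i+D_i(k)/2$. Together with $5A_i^{\ell+1}(k)\ge\sqrt{v(k)}$, which follows from (4), this proves (i).

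(ii) The claim is trivial for $r\ge D/20$. For smaller $r$, the event $Y_k(D)\le r$ implies $|S(k)|\ge D/4$ and $v(k)\le25r^2$. By (8), Lemma C.2 applies with $V_s=2v_s(k)+512s$. It bounds the probability by $16(50r^2+512n)/D^2$.

(iii) Split $S(k_i^*)=S'+S''$, where $S'$ collects the rounds with $Q_s(k_i^*)<\theta$. Lemma C.2 with $V_s=2v_s(k_i^*)$ gives $\mathbb E|S'|\le5\,\mathbb E\sqrt{v(k_i^*)}$.

The increments of $S''$ are bounded by $512$. Azuma's inequality gives $\mathbb P(|S''|\ge z)\le2\exp(-z^2/(2^{19}n))$. Integrating over $z\ge d_i/2$ yields $\mathbb E(|S''|-d_i/2)_+\le C\sqrt n\min\{1,n/d_i^2\}$. Finally, $G_i\le|S'|+(|S''|-d_i/2)_+$. □

### C.4 PROOF OF THEOREM 4.4 (REGRET UNDER GENERIC HETEROGENEITY)

Let $m_\ell$ be the average of $\mu_t$ over epoch $\ell$.

**Part (a).** Fix an agent $i$ and distinct arms $j,k\in\mathcal K_i$. For $z\in[-1,1]$, put $Z_\ell(z)=1/|m_\ell(j)-m_\ell(k)+z|$. For $\ell\ge3$, let $B_\ell=\ell\log^3\ell$. Then
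$$\sum_{\ell\ge3}\int_{-1}^1\frac{\min\{Z_\ell(z),B_\ell\}}{B_\ell}\,dz\le\sum_{\ell\ge3}\frac{2+2\log B_\ell}{B_\ell}<\infty.$$
So for almost every $z$, every $Z_\ell(z)$ is finite and $\sum_\ell\min\{Z_\ell(z),B_\ell\}/B_\ell$ converges. Its terms tend to zero, so the truncation is active only finitely often. Hence $\sum_\ell Z_\ell(z)/B_\ell<\infty$, which gives $\sum_{\ell<L}Z_\ell(z)=O(B_L)$.

For almost every $\nu$, this holds at $z=\nu_i(j)-\nu_i(k)$ for all triples $(i,j,k)$. Whichever arms are best at time $T$, (2) is at most $C$ times the sum over these triples. This proves (a).

For the other two parts, take $w,m\in[0,1]^K$. Let $k_i(w)$ be the smallest maximizer of $w+\nu_i$ on $\mathcal K_i$, and put
$$\gamma_{i,k}(w,m)=(m+\nu_i)(k_i(w))-(m+\nu_i)(k).$$
When $k\ne k_i(w)$, the arm $k_i(w)$ is also the smallest maximizer on $\mathcal K_i\setminus\{k\}$. The latter does not depend on $\nu_i(k)$. Integrating over $\nu_i(k)$ first therefore gives, for measurable $f\ge0$,
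$$\mathbb E_\nu\big[\mathbb 1\{k\ne k_i(w)\}\,f(\gamma_{i,k}(w,m))\big]\le\phi\int_{-2}^2f(z)\,dz.\tag{10}$$
If $w$ is the average of $\mu_1,\dots,\mu_T$, then $k_i(w)=k_i^*$ and $\Delta_{\ell,i}(k)=\max\{|\gamma_{i,k}(w,m_\ell)|,2^{-\ell/2}\}$.

**Part (b).** Apply (10) with $f(z)=1/\max\{|z|,2^{-\ell/2}\}$. Each term of (2) has mean at most $C\phi(\ell+1)$. The right side of (2) is nonnegative, so summing proves (b).

**Part (c).** Fix $\ell<L$ and put $\varepsilon=2^{-\ell/2}$. In any environment, the $\ell$-th summand of (1) is at most $\varepsilon^{-1}\big(K+\sup_{w,m}\sum_if_i(w,m)\big)$, where
$$f_i(w,m)=\log\Big(1+\sum_{k\ne k_i(w)}\frac{\varepsilon^2}{\max\{|\gamma_{i,k}(w,m)|,\varepsilon\}^2}\Big)\in[0,\log K].$$
By (10), $\mathbb E_\nu f_i(w,m)\le4\phi K\varepsilon$.

Let $\eta=\varepsilon/(4K)$, and take an $\eta$-net $\mathcal N$ of $[0,1]^{2K}$ in the maximum norm with $|\mathcal N|\le(5K/\varepsilon)^{2K}$. Let $\chi_i(w)$ indicate that $\gamma_{i,k}(w,w)\le2\eta$ for some $k\ne k_i(w)$. By (10), $\mathbb E_\nu\chi_i(w)\le\phi\varepsilon/2$.

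Suppose $(w',m')\in\mathcal N$ is within $\eta$ of $(w,m)$. If $\chi_i(w')=0$, then $k_i(w)=k_i(w')$ and each gap changes by at most $2\eta\le\varepsilon/2$. In all cases, therefore,
$$f_i(w,m)\le\bar f_i(w',m'):=4f_i(w',m')+\chi_i(w')\log K.$$
At each net point the $\bar f_i$ are independent, lie in $[0,B]$ with $B=5\log K$, and have means at most $17\phi K\varepsilon$. Since $e^z\le1+2z$ on $[0,1]$, Jensen's inequality gives
$$\mathbb E_\nu\max_{\mathcal N}\sum_i\bar f_i\le B\log\sum_{\mathcal N}\prod_i\mathbb E_\nu e^{\bar f_i/B}\le B\log|\mathcal N|+34\phi MK\varepsilon.$$
So the supremum of the $\ell$-th summand of (1) over all environments has mean at most
$$C\big(2^{\ell/2}K\log K\log(KT)+\phi MK\big).$$
Summing over $\ell<L$ proves (c). □
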